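\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Rst}{\cR^{\mathrm{stitch}}_{1,2}(\cS_{1,2})}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Projection Proof of the Stitching Bound\\ for Representation Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two models have aligned representations, one expects that either representation can replace the other at little cost. Insulla, Huang and Rosasco made this precise by bounding the error of linear stitching in terms of a spectral measure of misalignment. In this paper, we give a simpler proof of their theorem. First, Pythagoras' theorem shows that the misalignment is the squared distance from one representation to the linear images of the other. Then the bound is a triangle inequality, squared. The argument keeps the original constants and requires no matrix computation. We also show that each of its two steps is a special case of the theorem, and that the bound is attained.
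\end{abstract}

\section{Introduction}

Large models trained on different data, and even on different modalities, often learn similar features \citep{huh2024}. There are two common ways to measure this similarity. Kernel alignment \citep{cristianini2001} and its centered version \citep{kornblith2019} compare the geometry of two representations without reference to a task. Stitching \citep{lenc2015,bansal2021} passes the representation $f_1$ of one model through a simple map $S$ into the head $g_2$ of another, and compares the risk of $g_2\circ S\circ f_1$ with that of the original model $h_2=g_2\circ f_2$.

\citet{insulla2025} connected the two approaches. Their main result (Theorem~1 there) concerns the square loss, linear $S$ and a $\kappa_2$-Lipschitz head. After taking square roots, it reads
\[
\sqrt{\text{stitching error}}\;\le\;\sqrt{\text{risk of }h_2}+\kappa_2\sqrt{\tilde A_2},
\]
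where the misalignment $\tilde A_2$ is built from the spectral decompositions of the two kernels. Their proof, the only one we know of, reduces the claim to a least squares problem over matrices. It solves that problem by differentiation and substitutes the solution to obtain $\tilde A_2$.

We keep their reduction and remove the computation. The two terms that define $\tilde A_2$ are the squared lengths of $f_2$ and of its orthogonal projection onto the linear images of $f_1$. The stitching matrix therefore never has to be found.

The ingredients are classical. The formula for the residual of a projection is Bessel's identity, and \citet{kornblith2019} used its finite-sample form to compare linear regression with other similarity indices. Least squares stitchers were studied experimentally by \citet{csiszarik2021}. For the cross-entropy loss and orthogonal stitchers, \citet{lin2026} bound differences in risk by a triangle inequality and a Lipschitz estimate.

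Our contributions are the following.
\begin{enumerate}[label=(\alph*),left=0pt]
\item We prove the stitching bound in two steps.
\begin{itemize}[left=0pt]
\item The proof involves no matrix quadratic, derivative or inverse, so it applies unchanged to singular covariances.
\item The forward stitching bound (Theorem~2 of \citealp{insulla2025}) follows at once.
\end{itemize}
\item We examine what room is left for improvement.
\begin{itemize}[left=0pt]
\item The estimate supplied by each step is itself an instance of the theorem.
\item For every misaligned pair of representations, some head and task give equality.
\end{itemize}
\end{enumerate}

\paragraph{Structure of the paper}
Section~\ref{sec:settings} fixes the setting, and Section~\ref{sec:alignment} defines the misalignment. Section~\ref{sec:stitching} contains the theorem and its complete proof, and Section~\ref{sec:conclusion} concludes. The appendix proves two side remarks, on which the theorem does not depend.

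\section{Preliminaries}\label{sec:settings}

\paragraph{Setup}
We work in the setting of \citet{insulla2025}. The inputs $x=(x_1,x_2)\in\cX_1\times\cX_2$ have law $\mu$ and are jointly distributed with a target $y\in\cY_2=\R^{t_2}$. For $q=1,2$, a model $h_q=g_q\circ f_q$ consists of a \textbf{representation} $f_q:\cX_q\to\cZ_q=\R^{d_q}$ from a class $\cF_q$ and a \textbf{head} $g_q:\cZ_q\to\cY_q=\R^{t_q}$ from a class $\cG_q$. The set of all such models is $\cH_q$. We identify $f_q$ with the random vector $f_q(x_q)$, and we assume that $f_1$, $f_2$ and $y$ are square integrable.

\paragraph{Norms}
We write $|\cdot|$ for the Euclidean norm. For random scalars or vectors, $\langle u,v\rangle=\E[u\cdot v]$ and $\|u\|=(\E|u|^2)^{1/2}$ are the inner product and norm of $L^2$. A head $g$ is $\kappa$-Lipschitz if $|g(z)-g(z')|\le\kappa|z-z'|$ for all $z,z'$. In that case $\|g(u)-g(v)\|\le\kappa\|u-v\|$ as well.

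\section{Spectral Description of Representation Alignment}\label{sec:alignment}

This section recalls the quantities that appear in the theorem.

\paragraph{Spectral coordinates}
As in \citet{insulla2025}, the coordinates of each representation are written as
\[
f_{q,i}=\sqrt{\eta_{q,i}}\,\phi_{q,i},
\]
where $\eta_{q,i}$ and $\phi_{q,i}$ are the eigenvalues and orthonormal eigenfunctions of the kernel $K_q(x,x')=f_q(x_q)\cdot f_q(x_q')$. If $\eta_{q,i}=0$, we put $\phi_{q,i}=0$. This form loses no generality. It amounts to choosing an orthonormal basis of $\cZ_q$ that diagonalizes $\E[f_qf_q^T]$, which does not affect kernels, Lipschitz constants or linearity.

\paragraph{Misalignment}
Let $C_{1,2}$ be the matrix with entries $C_{ij}=\langle\phi_{1,i},\phi_{2,j}\rangle$, so that $\Sigma_{1,2}=\E[f_1f_2^T]=\diag(\eta_1)^{1/2}C_{1,2}\diag(\eta_2)^{1/2}$. With the weighted norm $\|M\|_\eta^2=\sum_{i,j}\eta_jM_{ij}^2$, the misalignment is\footnote{The statement in \citet{insulla2025} prints $\|I\|_{\eta_2}$ without the square. This is a misprint: the square is present in their proof and in their later remark on $\tilde A_2$.}
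\[
\tilde A_2=\|I\|_{\eta_2}^2-\|C_{1,2}\|_{\eta_2}^2
=\sum_j\eta_{2,j}-\sum_{i,j}\eta_{2,j}C_{ij}^2 .
\]

\section{Stitching: A Proof by Projection}\label{sec:stitching}

\subsection{Stitching error}

Fix $f_1$ and $h_2=g_2\circ f_2$. The risk of $h_2$ is $\cR_2(h_2)=\|g_2(f_2)-y\|^2$, and $\cR_2(\cH_2)$ is the least risk in $\cH_2$. The quantities $\cR_1(h_1)$ and $\cR_1(\cH_1)$ are defined in the same way from the target of the first model. For the class $\cS_{1,2}=\R^{d_2\times d_1}$ of linear stitchers, the \textbf{stitching error} is
\[
\Rst=\inf_{S\in\cS_{1,2}}\|g_2(Sf_1)-y\|^2 .
\]

\subsection{Bounding the stitching error by misalignment}

\citet{insulla2025} take $h_2$ to be a risk minimizer, so that $\cR_2(h_2)=\cR_2(\cH_2)$; this identification is the last step of their proof. We state the bound for an arbitrary $h_2$, which includes that case.

\begin{thm}[\citealp{insulla2025}, Theorem 1]\label{thm:main}
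If $g_2$ is $\kappa_2$-Lipschitz, then
\begin{equation}\label{eq:main}
\Rst\le\cR_2(h_2)+\kappa_2^2\tilde A_2+2\kappa_2\bigl(\tilde A_2\,\cR_2(h_2)\bigr)^{1/2}.
\end{equation}
\end{thm}

\begin{proof}
Project each coordinate of $f_2$ orthogonally onto the span in $L^2$ of the coordinates of $f_1$. The result is $Sf_1$ for some matrix $S$. The nonzero $\phi_{1,i}$ are an orthonormal basis of this span, and $\langle\phi_{1,i},f_{2,j}\rangle=\sqrt{\eta_{2,j}}\,C_{ij}$, so Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
\|f_2-Sf_1\|^2=\|f_2\|^2-\|Sf_1\|^2=\sum_j\eta_{2,j}-\sum_{i,j}\eta_{2,j}C_{ij}^2=\tilde A_2 .
\end{equation}
By the triangle inequality and the Lipschitz property,
\begin{equation}\label{eq:tri}
\|g_2(Sf_1)-y\|\le\|g_2(f_2)-y\|+\kappa_2\|f_2-Sf_1\|=\cR_2(h_2)^{1/2}+\kappa_2\tilde A_2^{1/2}.
\end{equation}
Squaring gives \eqref{eq:main}.
\end{proof}

\begin{rem}[Comparison with the original proof]
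The argument of \citet{insulla2025} is already short. It has five steps:
\begin{enumerate}[label=(\roman*),nosep]
\item expand the stitched risk and bound the cross term by Cauchy--Schwarz;
\item apply the Lipschitz property;
\item expand $\|Sf_1-f_2\|^2$ as a quadratic in a variable matrix $S$;
\item differentiate in $S$ and solve, obtaining $S=\Sigma_{1,2}^T\diag(\eta_1)^{-1}$;
\item substitute this matrix and reduce the result to $\tilde A_2$.
\end{enumerate}
Line \eqref{eq:tri} is the same estimate as (i) and (ii), written for the root risk so that no cross term arises. The main saving is that (iii), (iv) and (v) are replaced by reading off two lengths in \eqref{eq:pyth}. The stitcher is the same as theirs whenever their inverse exists, but we use only its existence. This also explains their observation that $\eta_1$ drops out of the bound. In their computation it enters and then cancels. Here it never enters, because a projection depends only on the subspace.
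\end{rem}

\begin{rem}[Both steps are instances of the theorem]
Let $g_2$ be the identity. For $y=f_2$, Theorem~\ref{thm:main} says that $\inf_S\|f_2-Sf_1\|^2\le\tilde A_2$, which is the direction of \eqref{eq:pyth} that the proof needs. For $f_1=0$, $f_2=u$ and $y=u+v$, we have $\tilde A_2=\|u\|^2$ and $\cR_2(h_2)=\|v\|^2$, and the theorem says that $\|u+v\|\le\|u\|+\|v\|$. Thus any proof of Theorem~\ref{thm:main} establishes both estimates. The proof above uses only these two and the Lipschitz hypothesis.
\end{rem}

\begin{rem}[The bound is attained]\label{rem:sharp}
Let $f_1,f_2$ be any representations with $\tilde A_2>0$, and let $\kappa_2>0$ and $r\ge0$. There are a $\kappa_2$-Lipschitz head and a target for which $\cR_2(h_2)=r$ and \eqref{eq:main} is an equality; see Appendix~\ref{app:sharp}. Taking $\cH_2=\{h_2\}$ gives equality in the form with $\cR_2(\cH_2)$ as well.
\end{rem}

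\begin{rem}[Kernel alignment]\label{rem:ka}
The misalignment $\tilde A_2$ is not a function of the kernel alignment $A(K_1,K_2)$, which is the cosine of the angle between two nonzero kernels in $L^2(\mu\otimes\mu)$. However, the same projection gives
\begin{equation}\label{eq:ka}
\tilde A_2\le|\eta_2|\sqrt{d_2\bigl(1-A(K_1,K_2)^2\bigr)},
\end{equation}
which can be inserted in \eqref{eq:main}; see Appendix~\ref{app:ka}. Bounds of this type are known for orthogonal stitchers \citep{harvey2024,maystre2025}, and \citet{yamins2026} relate centered kernel alignment to Procrustes and ridge similarity. We include \eqref{eq:ka} only because its derivation for linear stitchers is short.
\end{rem}

The result on forward stitching follows as in the original paper.

\begin{thm}[\citealp{insulla2025}, Theorem 2]
Suppose that the two models have the same target, and write $\cR$ for the common risk. Let $h_2$ minimize $\cR$ over $\cH_2$, let $g_2$ be $\kappa_2$-Lipschitz, and assume that $g_2\circ S\in\cG_1$ for every $S\in\cS_{1,2}$. Then
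\[
\cR(\cH_1)-\cR(\cH_2)\le\Rst-\cR(\cH_2)\le\kappa_2^2\tilde A_2+2\kappa_2\bigl(\tilde A_2\,\cR(\cH_2)\bigr)^{1/2}.
\]
\end{thm}

\begin{proof}
Every stitched model $(g_2\circ S)\circ f_1$ lies in $\cH_1$, which gives the first inequality. The second is \eqref{eq:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved the stitching bound of \citet{insulla2025}, with its original constants, from two observations. The misalignment is the squared distance from $f_2$ to the linear images of $f_1$, and moving a representation by a given distance changes the root risk by at most $\kappa_2$ times that distance. The resulting inequality cannot be improved without further assumptions on the head or the task.

\section{Appendix}

Let $S$ be the matrix from the proof of Theorem~\ref{thm:main}, and let $e=f_2-Sf_1$ be the residual of the projection. Then $\E[f_1e^T]=0$ and $\|e\|^2=\tilde A_2$.

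\subsection{Equality in the stitching bound}\label{app:sharp}

\begin{proof}[Proof of Remark~\ref{rem:sharp}]
Take $g_2(z)=\kappa_2z$ and $y=\kappa_2f_2+\sqrt r\,e/\|e\|$, so that $\cR_2(h_2)=r$. For every matrix $T\in\cS_{1,2}$,
\[
y-g_2(Tf_1)=\kappa_2(S-T)f_1+\bigl(\kappa_2\|e\|+\sqrt r\bigr)\frac{e}{\|e\|}.
\]
The two terms on the right are orthogonal. Hence $\|y-g_2(Tf_1)\|^2\ge(\kappa_2\tilde A_2^{1/2}+\sqrt r)^2$, which is the right side of \eqref{eq:main}.
\end{proof}

\subsection{From misalignment to kernel alignment}\label{app:ka}

\begin{proof}[Proof of Remark~\ref{rem:ka}]
For a square integrable vector function $u$, let $K_u(x,x')=u(x)\cdot u(x')$. Norms and inner products of kernels are taken in $L^2(\mu\otimes\mu)$, where
\[
\langle K_u,K_v\rangle=\sum_{i,j}\bigl(\E[u_iv_j]\bigr)^2=\|\E[uv^T]\|_F^2 .
\]
Since $\E[f_1e^T]=0$ and $\E[f_2e^T]=\E[ee^T]$, we have $\langle K_2-tK_1,K_e\rangle=\|K_e\|^2$ for every $t\in\R$. By Cauchy--Schwarz,
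\[
\|K_e\|\le\min_t\|K_2-tK_1\|=\|K_2\|\sqrt{1-A(K_1,K_2)^2}.
\]
Finally, $\|K_2\|=|\eta_2|$ and $\tilde A_2=\Tr\E[ee^T]\le\sqrt{d_2}\,\|\E[ee^T]\|_F=\sqrt{d_2}\,\|K_e\|$. Together these give \eqref{eq:ka}.
\end{proof}

\end{document}
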